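# Beyond Reasonable Doubt? Depth Creates Collapsed VAE Local Minima for Every Data Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai, Wang and Wipf (2019) showed that a soft-threshold decoder can give a Gaussian VAE a bad local minimum with a collapsed posterior. Their example has two data points, and its activation is flat near the origin. We prove that neither feature is needed. With two or more hidden layers and a mild condition on the widths, every non-affine Lipschitz activation produces collapsed local minima for every data set, even when the decoder variance is learned. These minima attract gradient descent from an open set, and they are suboptimal whenever the data covariance is not isotropic. The depth and nonlinearity assumptions are both sharp. We also prove that such minima become typical with depth. In a sufficiently wide tanh decoder with random hidden weights of gain above one, collapse is an attracting local minimum with probability tending to one as layers are added.

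## 1. Introduction

A Gaussian variational autoencoder (Kingma and Welling, 2014; Rezende et al., 2014) models data $x_1,\dots,x_n\in\mathbb R^d$ using a prior $p=\mathcal N(0,I_\kappa)$ and a decoder $\mathcal N(g(z),\gamma I)$. The encoder assigns to $x_i$ a distribution $q_i=\mathcal N(\mu_i,\operatorname{diag}[\sigma_i]^2)$. Up to a factor of two and an additive constant, training minimizes

$$
\mathcal L=\frac R\gamma+d\log\gamma+K,\qquad
R=\frac1n\sum_i\mathbb E_{q_i}|x_i-g(z)|^2,\qquad
K=\frac2n\sum_i\mathbb{KL}[q_i\|p].\tag{1}
$$

The variance $\gamma$ is learned unless we say otherwise. Our decoders have an output bias, so we take the data to be centered, and we assume that the points are not all equal. Let $\Sigma=\frac1n\sum_ix_ix_i^\top$, let $\lambda$ be its largest eigenvalue, and put $\bar\gamma=\operatorname{tr}\Sigma/d$. Then

$$
0<\bar\gamma\le\lambda\le d\bar\gamma,\tag{2}
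$$

and $\lambda>\bar\gamma$ unless $\Sigma$ is a multiple of the identity.

The posterior is *collapsed* when $q_i=p$ for all $i$. The best collapsed model has $g\equiv0$ and $\gamma=\bar\gamma$, with energy $\mathcal L_0=d+d\log\bar\gamma$. Dai et al. (2019, Proposition 1) showed that for a soft-threshold decoder there exist data sets on which this model is a bad local minimum. They also argued, with experimental support, that depth raises the risk of such minima. After reviewing earlier work in Section 2 and fixing terminology in Section 3, we prove the following.

- In Section 4 we show that, in the soft-threshold model, collapse is a strict local minimum for every data set and every latent dimension.
- Section 5 contains the main result, Theorem 3. Every non-affine Lipschitz activation gives attracting collapsed minima once there are two hidden layers of suitable widths. One open set of hidden weights works for all data sets in $\mathbb R^d$. The conclusion fails for affine activations, and it can fail with one hidden layer.
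- In Section 6 we show that, at fixed finite width, randomly drawn tanh layers give such a minimum with probability tending to one as the depth grows.

Section 7 discusses the limits of these results. All proofs are in the appendices.

## 2. Recent Work on the Stability of Collapse

Affine decoders are well understood through their link with probabilistic PCA. Collapse is a saddle when $\gamma<\lambda$ and is optimal when $\gamma>\lambda$ (Lucas et al., 2019; Wang and Ziyin, 2022). Doutsas and Figliuzzi (2026) extend the local threshold to many latent families and likelihoods, still with affine decoders, and factor it into a latent term and a data term. For nonlinear models, Li et al. (2025) perturb the decoder freely in function space and again obtain the threshold $\lambda$. Li (2026) treats partial collapse in the same way, and observes that the encoder couples only to the first two Hermite modes of the decoder.

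By (2), these Gaussian criteria all make collapse unstable on non-isotropic data when $\gamma$ is learned. However, a small change in the weights of a network cannot move its output in every direction of function space. We show that this restriction can lower the threshold from $\lambda$ to a value arbitrarily close to zero. The closest result we know in weight space is the example of Dai et al. (2019). Dead ReLU layers give another elementary source of collapse, but they too rely on a flat activation.

In supervised learning, small nonlinearities are known to create bad minima (Yun et al., 2019). Ding et al. (2019) prove this for a large class of smooth activations, with generic inputs and suitably chosen labels. We have no freedom to choose the data.

The decorrelation of inputs by deep random tanh networks was described at infinite width by Poole et al. (2016), and it motivates Section 6. Joudaki et al. (2022) study finite-width networks with batch normalization under an ergodicity assumption. We prove the ergodicity that our setting requires.

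## 3. Types of Collapsed Minima

As in Dai et al. (2019), the encoder moments are free parameters. We use the coordinates $t_i=(\mu_i,\sqrt2\log\sigma_i)\in\mathbb R^{2\kappa}$ and write $\|t\|^2=\frac1n\sum_i|t_i|^2$, so that collapse means $t=0$. Local minimality always refers to joint perturbations of the encoder, all decoder parameters, and $\gamma$. A collapsed local minimum is called

1. *bad* if some other parameter value has lower energy;
2. *strict* if every other nearby parameter value has higher energy;
3. *attracting* if it has a neighborhood from which gradient descent, with any sufficiently small constant step size, converges to a collapsed local minimum.

For a nonsmooth activation, gradient descent may use any Clarke subgradient with respect to the hidden weights and biases.

Local minimality passes to any encoder network that outputs the prior at the point in question and depends continuously on its weights. Our statements about dynamics and descent directions concern free moments.

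## 4. Revisiting the Simplified Case

Consider first the decoder of Dai et al. (2019),

$$
g(z)=\pi_\alpha(Wz)+b,\qquad \pi_\alpha(u)=\operatorname{sign}(u)(|u|-\alpha)_+ .\tag{3}
$$

**Proposition 1.** *For every data set, every $\kappa$ and every $\alpha>0$, the point $W=0$, $b=0$, $t=0$, $\gamma=\bar\gamma$ is a strict local minimum of (1). If $\lambda>\bar\gamma$, it is bad for all sufficiently small $\alpha$. If $\kappa<d$ and the data lie in the range of some decoder (3), then $\inf\mathcal L=-\infty$.*

The last case includes the original example, which has $\kappa=1$ and data $\pm(1,1)$. The Hessian is degenerate in $W$, so the proof bounds all mixed perturbations directly.

For small $W$, the decoder (3) varies only in the far tails of the prior. A slightly perturbed Gaussian encoder can hardly exploit such variation. This argument uses the flat part of $\pi_\alpha$, where the slope differs from that of the identity by one, however small $\alpha$ is. In a deep decoder, the hidden layers can produce a similar effect without any flat part.

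## 5. Extending to Deep Architectures

Let $\pi:\mathbb R\to\mathbb R$ be Lipschitz, and consider $\ell$ hidden layers of widths $m_1,\dots,m_\ell$:

$$
h_0=z,\qquad h_k=\pi(W_kh_{k-1}+c_k),\qquad g(z)=Vh_\ell+b .\tag{4}
$$

Write $\psi=(W_k,c_k)_{k\le\ell}$ for the hidden parameters and $h=h_\ell$ for the last hidden layer. Each $\psi$ determines a collapsed point of energy $\mathcal L_0$, namely

$$
P_\psi:\qquad V=0,\quad b=0,\quad t=0,\quad\gamma=\bar\gamma .
$$

### 5.1 A Stability Criterion in Weight Space

Let $\chi(z)\in\mathbb R^{2\kappa}$ list the functions $z_j$, followed by the functions $(z_j^2-1)/\sqrt2$. They are orthonormal under $p$. Put $G=\operatorname{Cov}_p(h)$ and $A=\mathbb E_p[h\chi^\top]$. When $G\succ0$, define

$$
\rho(\psi)=\max_{a\ne0}\frac{|A^\top a|^2}{a^\top Ga}\in[0,1].\tag{5}
$$

This is the largest fraction of the variance of a feature $a^\top h$ that $\chi$ explains.

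**Proposition 2.** *Suppose $G\succ0$. If $\rho\lambda<\bar\gamma$, then $P_\psi$ is an attracting local minimum. If $\rho\lambda>\bar\gamma$, it is not a local minimum. Local convergence to collapse also holds when $\gamma$ is not learned but follows any prescribed schedule in a compact subinterval of $(\rho\lambda,\infty)$.*

The second-order calculation behind this criterion is of the same kind as those of Li (2026) and Doutsas and Figliuzzi (2026), and affine features give $\rho=1$. The remaining question is how small $\rho$ can be.

### 5.2 From Any Nonlinearity to Collapsed Minima

**Theorem 3.** *Let $\pi$ be Lipschitz and not affine, and let $\ell\ge2$ and $\kappa\ge1$. Assume one of the following:*

- *(A) $\pi'$ has bounded variation on $\mathbb R$, and $m_1\ge3$;*
- *(B) $m_1\ge m_\ell+2$, and $m_k\ge m_\ell$ for all $k$.*

*Then $\inf\{\rho(\psi):G\succ0\}=0$, and the following hold.*

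*(a) For each $d$ there is a nonempty open set $\Psi$ of hidden parameters such that $P_\psi$ is an attracting local minimum for every $\psi\in\Psi$ and every data set in $\mathbb R^d$.*

*(b) These minima are bad whenever $\lambda>\bar\gamma$. If $d\ge2$ and $m_\ell\ge n-1$, they are bad for every data set, and there is a sequence of parameters along which $R\to0$ and $\mathcal L\to-\infty$.*

*(c) Under (A), for every data set and every $B>0$ there is a nonempty open subset of $\Psi$ on which*

$$
\mathcal L\ge\mathcal L_0+K/2
$$

*for all $V$, $b$, $\gamma$ and all encoders with $K\le B$.*

Condition (A) covers ReLU, leaky ReLU, soft thresholding, tanh, sigmoid, softplus, ELU, GELU and SiLU, and it leaves all widths after the first unrestricted. It also covers $u+\alpha\tanh u$. This function is analytic and strictly increasing, and as $\alpha\downarrow0$ it converges uniformly to the identity together with each of its derivatives.

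Part (c) shows that the trap can be arbitrarily deep. While the hidden parameters remain in the stated set, any path from collapse to an energy below $\mathcal L_0$ must first climb by at least $B/2$.

Neither the second hidden layer nor the nonlinearity can be dropped.

**Proposition 4.** *Suppose all hidden widths are at least $d$. There is no collapsed local minimum in either of the following cases:*

*(i) $\pi$ is affine and nonconstant, $\ell$ is arbitrary, and $\lambda>\bar\gamma$;*

*(ii) $\ell=1$, the function $\pi(u)-u$ is $\alpha$-Lipschitz, and $(1-\alpha^2)\lambda>\bar\gamma$.*

Fix non-isotropic data and widths satisfying (B) with $m_\ell\ge d$. Then a nonconstant Lipschitz activation admits a collapsed local minimum *if and only if* it is not affine. Likewise, for $u+\alpha\tanh u$ with small $\alpha$ and widths at least $\max(d,3)$, such minima are absent with one hidden layer and present at every greater depth.

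### 5.3 Practical Implications

KL warm-start amounts to a schedule for $\gamma$. Given any schedule bounded away from zero and infinity, Proposition 2 and Theorem 3 supply an open set of initializations that still collapse. Similarly, part (c) shows that extra encoder updates cannot by themselves remove the barrier.

These effects differ from the global collapse caused by a large $\gamma$. Dai et al. (2019, Proposition 2) show that each sufficiently regular decoder is beaten by the collapsed model at some finite $\gamma$, which depends on the decoder. A standard information inequality (Russo and Zou, 2016; Xu and Raginsky, 2017) makes this uniform. Let $v_*$ be the least number such that

$$
\frac1n\sum_i\exp(a^\top x_i)\le\exp(v_*|a|^2/2)\qquad\text{for all }a\in\mathbb R^d .
$$

Expansion at $a=0$ and Hoeffding's lemma give $\lambda\le v_*\le\frac14\max_{i,j}|x_i-x_j|^2$.

**Proposition 5.** *For every measurable decoder and every encoder,*

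$$
\mathcal L\ge d\bar\gamma/\gamma+d\log\gamma+(1-v_*/\gamma)K .
$$

*For fixed $\gamma>v_*$, the collapsed model with $g=0$ almost everywhere is therefore the unique global minimizer.*

By the affine theory, this threshold is exact when $v_*=\lambda$, as for any two-point data set. A learned variance never exceeds it at a stationary point of (4), because stationarity in $(V,b,\gamma)$ forces $\gamma=R/d\le\bar\gamma$.

## 6. Assessing Randomly Initialized Networks

The hidden weights in Theorem 3 are constructed for the purpose. We now show that, at large depth, ordinary random weights have the same effect.

Take $\pi=\tanh$ and let every hidden layer have width $m$. Draw the entries of $W_1$ from $\mathcal N(0,s^2/\kappa)$ and those of $W_2,W_3,\dots$ from $\mathcal N(0,s^2/m)$, all independently. Set the hidden biases to zero. Let $\psi_\ell$ denote the resulting parameters at depth $\ell$. All weights and biases remain trainable.

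**Theorem 6.** *For every gain $s>1$ there is $m_0(s)$ such that, for all fixed $m\ge m_0(s)$, $\kappa\ge1$ and $\varepsilon>0$,*

$$
\lim_{\ell\to\infty}\Pr\big[\,G\succ0\text{ and }\rho(\psi_\ell)<\varepsilon\,\big]=1 .
$$

*Hence, with probability tending to one, $P_{\psi_\ell}$ is an attracting local minimum for all data sets in $\mathbb R^d$ simultaneously. In contrast, if $\lambda\ge1.6\,\bar\gamma$, then $P_{\psi_1}$ is almost surely not a local minimum.*

For such data, adding layers raises the probability that this collapsed point is a bad local minimum from zero toward one. The data, the objective, the width and the rule for drawing weights all stay fixed.

## 7. Discussion

These results support the view of Dai et al. (2019) that depth can cause collapse through bad local minima, and they identify a mechanism:

1. Near the prior, a diagonal Gaussian encoder interacts with the decoder, to leading order, only through $\chi$.
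2. Two hidden layers suffice to make all features nearly orthogonal to $\chi$, and many random tanh layers do so automatically.
3. The encoder and output layer then decay before the hidden weights can move far.

Several limits should be kept in mind. The deep minima are not strict. This is unavoidable: at a collapsed minimum of (4), one can rescale $V$ and adjust $b$, or move $\psi$ if $V=0$, without changing the energy. We analyze exact gradient descent, and stochastic gradients could drift along this flat set. Theorem 6 concerns initializations close to $P_{\psi_\ell}$, and it gives no lower bound on the size of the basin as $\ell$ grows. We also do not treat partial collapse.

## Appendix A. Common Tools

Throughout, $C$ denotes a finite constant that may change from line to line. Put $\bar q=\frac1n\sum_iq_i$ and $y(z)=\sum_ix_iq_i(z)/\sum_iq_i(z)$, so that $\mathbb E_{\bar q}\,y=0$. Expanding the square gives

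$$
R-d\bar\gamma=\mathbb E_{\bar q}\big[|g|^2-2y^\top g\big].\tag{6}
$$

If $g$ has at most linear growth, then $\sum_ix_i=0$ lets us rewrite this as

$$
R-d\bar\gamma=\mathbb E_{\bar q}|g|^2-\frac2n\sum_ix_i^\top\big(\mathbb E_{q_i}g-\mathbb E_pg\big).\tag{7}
$$

Let $q_\tau$ be the Gaussian with coordinates $\tau\in\mathbb R^{2\kappa}$. Direct differentiation gives

$$
\nabla_\tau q_\tau\big|_{\tau=0}=p\,\chi,\qquad K=\|t\|^2+O(\|t\|^3).\tag{8}
$$

Let $\mathbf e$ be a unit eigenvector of $\Sigma$ for $\lambda$.

**Lemma 7.** *Suppose that decoders $g_\varepsilon$ satisfy $|g_\varepsilon(z)|\le C\varepsilon(1+|z|)$, and that $g_\varepsilon/\varepsilon\to f\,\mathbf e$ pointwise as $\varepsilon\downarrow0$, with $f$ scalar. If*

$$
\lambda\,|\mathbb E_p[f\chi]|^2>\bar\gamma\,\mathbb E_pf^2,
$$

*then for small $\varepsilon$ there is an encoder with $t=O(\varepsilon)$ for which $\mathcal L<\mathcal L_0$ at $\gamma=\bar\gamma$.*

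*Proof.* Put $a=\mathbb E_p[f\chi]$ and $t_i=\varepsilon(\mathbf e^\top x_i)a/\bar\gamma$. By (7), (8) and dominated convergence,

$$
\varepsilon^{-2}(R-d\bar\gamma)\to\mathbb E_pf^2-2\lambda|a|^2/\bar\gamma,\qquad \varepsilon^{-2}K\to\lambda|a|^2/\bar\gamma^2 .
$$

Thus $\varepsilon^{-2}(\mathcal L-\mathcal L_0)\to(\bar\gamma\,\mathbb E_pf^2-\lambda|a|^2)/\bar\gamma^2<0$. ∎

A *unit* is a function $u\mapsto\pi(wu+c)$ on $\mathbb R$.

**Lemma 8.** *Let $\pi$ be Lipschitz and not affine. On any set of at least $k+1$ real numbers, there are $k$ units that, together with the constant $1$, are linearly independent.*

*Proof.* Such a $\pi$ is continuous and not a polynomial. By Leshno et al. (1993), the span of its units is therefore dense in the continuous functions on every compact interval. The restrictions of the units to $k+1$ points thus span $\mathbb R^{k+1}$. Use them to extend the constant vector to a basis. ∎

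## Appendix B. Proof of Proposition 1

For $\|t\|\le1$ we have $|\log(q_i/p)(z)|\le C\|t\|(1+|z|^2)$. The weights defining $y(z)$ are the softmax of these logarithms. The softmax is globally Lipschitz, and equal weights give $y=0$. Hence

$$
|y(z)|\le C\|t\|(1+|z|^2).
$$

Let $f(z)=\pi_\alpha(Wz)$. It vanishes outside $S=\{z:\|W\|_{\rm op}|z|>\alpha\}$. By Gaussian tail bounds,

$$
\omega(W):=\sup_{\|t\|\le1}\mathbb E_{\bar q}\big[(1+|z|^2)^2\mathbf 1_S\big]\longrightarrow0\qquad\text{as }W\to0 .
$$

Once $\omega\le\frac12$, Cauchy–Schwarz gives $|\mathbb E_{\bar q}f|^2\le\frac12\mathbb E_{\bar q}|f|^2$. Therefore

$$
\mathbb E_{\bar q}|g|^2\ge|b+\mathbb E_{\bar q}f|^2+\tfrac12\mathbb E_{\bar q}|f|^2 .
$$

Since $\mathbb E_{\bar q}\,y=0$, we also have

$$
2|\mathbb E_{\bar q}\,y^\top g|=2|\mathbb E_{\bar q}\,y^\top f|\le\tfrac14\mathbb E_{\bar q}|f|^2+C\omega\|t\|^2 .
$$

Near the stated point, $K\ge\frac12\|t\|^2$ and $C\omega/\gamma\le\frac14$. Substituting in (6) yields

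$$
\mathcal L-\mathcal L_0\ge\Big(\frac{d\bar\gamma}\gamma+d\log\gamma-\mathcal L_0\Big)+\frac{|b+\mathbb E_{\bar q}f|^2+\frac14\mathbb E_{\bar q}|f|^2}{\gamma}+\frac{\|t\|^2}4 .
$$

Each term is nonnegative. They all vanish only if $\gamma=\bar\gamma$, $t=0$, $f\equiv0$ and $b=0$. Moreover $f\equiv0$ forces $W=0$. The minimum is therefore strict.

If $\lambda>\bar\gamma$, Lemma 7 with $f=z_1$ gives an affine decoder of energy below $\mathcal L_0$. Since $|\pi_\alpha(u)-u|\le\alpha$, the same parameters work for small $\alpha$.

Finally, suppose $x_i=g(z^{(i)})$ for all $i$. Take $\mu_i=z^{(i)}$, all encoder standard deviations equal to $\delta$, and $\gamma=\delta^2$. Then $R=O(\delta^2)$ and $\mathcal L\le C+(d-\kappa)\log\delta^2$, which tends to $-\infty$ as $\delta\to0$. ∎

## Appendix C. Proof of Proposition 2

Let $\xi=(V,b,t,\gamma-\bar\gamma)$. On bounded sets of hidden parameters,

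$$
|h_\psi(z)|\le C(1+|z|),\qquad |h_\psi(z)-h_{\psi'}(z)|\le C|\psi-\psi'|(1+|z|).\tag{9}
$$

The energy is polynomial in $(V,b)$, and $t$ enters $R$ only through Gaussian densities. Differentiating these densities under the integral shows that $\mathcal L$ is smooth in $\xi$. By (9), its $\xi$-derivatives are locally Lipschitz in $(\xi,\psi)$. No derivative of $\pi$ is needed.

**Local minimality.** By (7) and (8), for every $\psi$,

$$
\begin{aligned}
\mathcal L-\mathcal L_0={}&\frac1{\bar\gamma}\Big[|b+V\mathbb E_ph|^2+\operatorname{tr}(VGV^\top)-\frac2n\sum_ix_i^\top VAt_i\Big]\\
&+\|t\|^2+\frac{d(\gamma-\bar\gamma)^2}{2\bar\gamma^2}+O(|\xi|^3).
\end{aligned}\tag{10}
$$

In particular, $\mathcal L(0,\psi)=\mathcal L_0$ and $\nabla_\xi\mathcal L(0,\psi)=0$ for all $\psi$. Since $AA^\top\preceq\rho G$, Cauchy–Schwarz gives

$$
\Big|\frac1n\sum_ix_i^\top VAt_i\Big|^2\le\operatorname{tr}(A^\top V^\top\Sigma VA)\,\|t\|^2\le\rho\lambda\operatorname{tr}(VGV^\top)\,\|t\|^2 .
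$$

Suppose $G\succ0$ and $\rho\lambda<\bar\gamma$ at $\psi_*$. Then the quadratic form in (10) is positive definite there. By continuity, there are $r,a_0,a_1>0$ such that

$$
a_0I\preceq\nabla_\xi^2\mathcal L\preceq a_1I\qquad\text{for }|\xi|<r,\ |\psi-\psi_*|<r .
$$

On this set $\mathcal L\ge\mathcal L_0+a_0|\xi|^2/2$. Each of its points with $\xi=0$ is therefore a local minimum.

**Attraction.** On the same set, $\nabla_\xi\mathcal L=H\xi$, where $H$ is the average of the Hessian along the segment from $0$ to $\xi$. A step of size $\eta\le1/a_1$ thus multiplies $|\xi|$ by at most $1-\eta a_0$. Also,

$$
\mathcal L(\xi,\psi)-\mathcal L_0=\int_0^1\xi^\top\nabla_\xi\mathcal L(u\xi,\psi)\,du
$$

is $C|\xi|$-Lipschitz in $\psi$. One step therefore moves $\psi$ by at most $\eta C|\xi|$, and the total movement is at most $C|\xi_0|/a_0$.

If $|\xi_0|<r$ and $|\psi_0-\psi_*|+C|\xi_0|/a_0<r$, induction keeps all iterates in the set. Then $\xi\to0$ geometrically, and $\psi$ converges to a point at distance less than $r$ from $\psi_*$.

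**Schedules.** Remove $\gamma$ from $\xi$, and replace $\mathcal L_0$ by $d\bar\gamma/\gamma+d\log\gamma$. Expansion (10) then holds with the prefactor $1/\gamma$ and without its last quadratic term. The form is positive definite for $\gamma>\rho\lambda$. The constants above can be chosen uniformly on compact intervals of such $\gamma$, so the same argument applies.

**Instability.** If $\rho\lambda>\bar\gamma$, let $a$ attain the maximum in (5) and put $f=a^\top(h-\mathbb E_ph)$. Apply Lemma 7 with $V=\varepsilon\mathbf ea^\top$ and $b=-V\mathbb E_ph$. ∎

## Appendix D. Proof of Theorem 3

Write $m=m_\ell$. In the constructions below, units that are not mentioned have zero outgoing weights.

### D.1 Small $\rho$ under (A)

The distributional derivative $\pi''$ is a finite signed measure, and it is nonzero because $\pi$ is not affine. Put

$$
F(u)=\pi(u+1)-2\pi(u)+\pi(u-1)=\int(1-|u-w|)_+\,\pi''(dw).
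$$

This function is continuous, bounded and integrable. Its Fourier transform is that of $\pi''$ times a function with isolated zeros, so $F\not\equiv0$. Being integrable, $F$ is then nonconstant.

Let three first-layer units compute $\pi(Nz_1+1)$, $\pi(Nz_1)$ and $\pi(Nz_1-1)$. The second layer can then receive any affine function of $F(Nz_1)$. In each of the layers $2,\dots,\ell-1$, use one unit, chosen by Lemma 8, to keep this scalar signal nonconstant. The signal is continuous, so its range is an interval. By Lemma 8, choose the $m$ units of layer $\ell$ to be independent modulo constants on that interval. None of these choices depends on $N$.

We obtain $h(z)=H(F(Nz_1))$, where $H$ is Lipschitz and $1,H_1,\dots,H_m$ are independent on the range of $F$. Define

$$
J(u)=H(F(u))-H(0).
$$

Then $|J|\le C|F|$, so $J$ is bounded and integrable. The matrix $M=\int JJ^\top du$ is positive definite by continuity and independence.

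Fix $T>0$, and let $q_\tau^{1}$ be the density of $z_1$ under $q_\tau$. For $|\tau|\le T$, this density and its $\tau$-gradient are uniformly bounded. The substitution $u=Nz_1$ gives

$$
|\mathbb E_{q_\tau}J(Nz_1)|+\|\nabla_\tau\mathbb E_{q_\tau}J(Nz_1)\|\le C/N .
$$

It also gives, uniformly for $|\tau|\le T$,

$$
N\,\mathbb E_{q_\tau}[JJ^\top(Nz_1)]=\int JJ^\top(u)\,q_\tau^1(u/N)\,du\longrightarrow q_\tau^1(0)M .
$$

Since $q^1_\tau(0)$ is bounded below, there are $a_2,a_3>0$, independent of $N$, such that for large $N$,

$$
\operatorname{Cov}_{q_\tau}(h)\succ\frac{a_2}NI,\qquad\|\nabla_\tau\mathbb E_{q_\tau}h\|<\frac{a_3}N\qquad(|\tau|\le T).\tag{11}
$$

At $\tau=0$ these two matrices are $G$ and $A$, by (8). Hence $G\succ0$ and $\rho\le a_3^2/(a_2N)\to0$.

### D.2 Small $\rho$ under (B)

By Lemma 8, choose $m+2$ first-layer units in $z_1$ that are independent modulo constants. Orthogonality to $z_1$ and $z_1^2-1$ imposes two linear conditions on their span. The span therefore contains functions $f=(f_1,\dots,f_m)$ with $\operatorname{Cov}_p(f)\succ0$ and $\mathbb E_p[f\chi^\top]=0$. Here we use that the other entries of $\chi$ are centered and independent of $z_1$.

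We pass $f$ through the later layers almost linearly, a standard device (see Kidger and Lyons, 2020). Choose $c$ at which $\pi'(c)$ exists and is nonzero, and put

$$
T_\varepsilon(u)=\frac{\pi(c+\varepsilon u)-\pi(c)}{\varepsilon\,\pi'(c)} .
$$

The maps $T_\varepsilon$ are uniformly Lipschitz, fix $0$, and converge pointwise to the identity. A single unit computes $T_\varepsilon$ up to an affine map, which the next layer can undo. We can therefore make $h$ equal, up to a shift and a nonzero factor, to the coordinatewise iterate $T_\varepsilon^{\circ(\ell-1)}(f)$.

This iterate converges to $f$ in $L^2(p)$ by dominated convergence. Shifts and nonzero factors do not affect (5). Thus $G\succ0$ for small $\varepsilon$, and $\rho\to0$.

### D.3 Parts (a), (b) and (c)

**(a)** Let $\Psi=\{\psi:G\succ0,\ \rho<1/d\}$. It is open by (9) and nonempty by D.1 or D.2. By (2), $\rho\lambda<\bar\gamma$ on $\Psi$ for every data set. Apply Proposition 2.

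**(b)** With one unit per layer, the decoder can compute any multiple of $T_\varepsilon^{\circ\ell}(z_1)\,\mathbf e$. The function $T_\varepsilon^{\circ\ell}(z_1)$ tends to $z_1$ in $L^2(p)$. If $\lambda>\bar\gamma$, it therefore satisfies the inequality of Lemma 7 for small $\varepsilon$, and $\inf\mathcal L<\mathcal L_0$.

Now let $d\ge2$ and $m\ge n-1$. Carry a nonconstant function of $z_1$ to layer $\ell-1$, and choose $n$ inputs $\zeta_i\in\mathbb R$ at which its values are distinct. By Lemma 8, the last hidden layer and $(V,b)$ can be chosen so that $g$ depends only on $z_1$ and maps $\zeta_i$ to $x_i$. Let $q_i$ be $\mathcal N(\zeta_i,\delta^2)$ in the first coordinate and standard normal in the others, and let $\gamma=\delta^2$. Then $R=O(\delta^2)$ and $\mathcal L\le C+(d-1)\log\delta^2\to-\infty$.

**(c)** The set $\{t:K\le B\}$ is compact. On it, $|t_i|\le T$ and $\|t\|^2\le C_BK$ for some $T$ and $C_B$. Use this $T$ in D.1. By compactness and (9), the strict inequalities (11) persist on an open neighborhood of the constructed $\psi$. For large $N$ this neighborhood lies in $\Psi$.

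The covariance of a mixture dominates the average of the component covariances. Hence (7), (11) and Cauchy–Schwarz give, for all $V$ and $b$,

$$
R-d\bar\gamma\ge\frac{a_2}N\|V\|_F^2-\frac{2a_3\sqrt\lambda}N\|V\|_F\|t\|\ge-\varepsilon_NK,
\qquad\varepsilon_N=\frac{\lambda a_3^2C_B}{a_2N}.
$$

Take $N$ so large that $\varepsilon_NB\le d\bar\gamma/2$ and $\varepsilon_N\le\bar\gamma/4$. Minimize (1) over $\gamma$, and use $\log(1-u)\ge-2u$ on $[0,\frac12]$. This gives

$$
\mathcal L\ge d+d\log(R/d)+K\ge\mathcal L_0-2\varepsilon_NK/\bar\gamma+K\ge\mathcal L_0+K/2 .\qquad∎
$$

## Appendix E. Proofs of Propositions 4 and 5

### E.1 Proposition 4

Suppose a collapsed local minimum exists. At $t=0$ we have $R=d\bar\gamma+\mathbb E_p|g|^2$, which is convex in $(V,b)$. Hence $g\equiv0$, and then $\gamma=\bar\gamma$. Any sufficiently close point of equal energy is also a local minimum, so we may first move to such a point.

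**(i)** Put $W_{\ell+1}=V$. The linear part of $g$ is a nonzero multiple of $W_{\ell+1}\cdots W_1$. Let $k$ be the least index with $W_k\cdots W_1=0$.

Since the widths are at least $d$, we can perturb the later matrices slightly so that $W_{\ell+1}\cdots W_{k+1}$ has rank $d$. After resetting $b$, we still have $g\equiv0$. Also $W_{k-1}\cdots W_1\ne0$, where empty products are identities.

A rank-one change of order $\varepsilon$ in $W_k$, with $b$ reset again, now gives $g=\varepsilon(w^\top z)\mathbf e$ for some unit vector $w$. Lemma 7 contradicts local minimality.

**(ii)** The hypothesis forces $\alpha<1$. Suppose first that $W_1$ has a nonzero row $w$, with bias $c$. Let $f$ be the centered version of $\pi(w^\top z+c)$, and put $S=\pi'(w^\top z+c)$. Gaussian integration by parts and the Gaussian Poincaré inequality give

$$
\mathbb E_p[fz]=w\,\mathbb ES,\qquad\mathbb E_pf^2\le|w|^2\,\mathbb ES^2 .
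$$

Since $(S-1)^2\le\alpha^2$,

$$
\mathbb ES^2\le2\,\mathbb ES-(1-\alpha^2)\le\frac{(\mathbb ES)^2}{1-\alpha^2}.
$$

Thus $|\mathbb E_p[f\chi]|^2\ge(1-\alpha^2)\mathbb E_pf^2>0$. A change of order $\varepsilon$ in $(V,b)$ gives $g=\varepsilon f\mathbf e$, and Lemma 7 applies.

Suppose instead that $W_1=0$. Perturb $V$ and $c_1$, resetting $b$, so that $V$ has rank $d$ and $\pi$ is differentiable at each entry of $c_1$. These derivatives are at least $1-\alpha$, so some vector $a$ satisfies $V\operatorname{diag}[\pi'(c_1)]a=\mathbf e$. Set $W_1z=\varepsilon z_1a$. Then $g/\varepsilon\to z_1\mathbf e$, and Lemma 7 applies again. ∎

### E.2 Proposition 5

We may assume $R<\infty$. Put $w_i(z)=q_i(z)/(n\bar q(z))$. The Gibbs variational inequality gives, for all $a$,

$$
a^\top y(z)\le\sum_iw_i\log(nw_i)+v_*|a|^2/2 .
$$

Take $a=y(z)/v_*$ and integrate against $\bar q$:

$$
\mathbb E_{\bar q}|y|^2\le\frac{2v_*}n\sum_i\mathbb{KL}[q_i\|\bar q]=v_*\big(K-2\,\mathbb{KL}[\bar q\|p]\big)\le v_*K .
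$$

By (6), $R\ge d\bar\gamma-v_*K$, which is the stated bound. For $\gamma>v_*$, a minimizer must have $K=0$, and then $g=0$ almost everywhere. ∎

## Appendix F. Proof of Theorem 6

We follow two inputs through the network and show that the resulting Markov chain is ergodic. This will imply that $A\to0$ while $G$ stays nondegenerate in probability.

### F.1 The two-point chain

Let $\mathcal U$ be the set of linearly independent pairs $(u,v)$ of vectors in $(-1,1)^m$. For such a pair, let $c$ be the cosine of the angle between them, and put

$$
q=|u|^2/m\in(0,1),\qquad D=q(1-c^2)=\operatorname{dist}(u,\mathbb Rv)^2/m .
$$

One layer maps $(u,v)$ to $u_j'=\tanh X_j$ and $v_j'=\tanh Y_j$. The pairs $(X_j,Y_j)$ are i.i.d. centered Gaussians with variances $s^2|u|^2/m$ and $s^2|v|^2/m$ and correlation $c$. The new pair has a density, so it lies in $\mathcal U$ almost surely. Primes will denote quantities after one step.

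Let $Z$ be standard normal and $Q(q)=\mathbb E\tanh^2(s\sqrt qZ)$, so that $\mathbb Eq'=Q(q)$. The ratio $Q(q)/q$ extends to a positive continuous function on $[0,1]$, with value $s^2$ at $0$. Let $\Lambda_0>0$ be its minimum.

Let $\beta_k$ be the coefficients of $\tanh(s\sqrt qZ)$ in the orthonormal Hermite basis. Only odd $k$ occur. The function $\eta(q)=1-\beta_1^2/Q$ is continuous and positive on $(0,1]$. By Mehler's formula,

$$
\mathbb E\operatorname{Var}(\tanh X_j\mid Y_j)=\sum_k\beta_k^2(1-c^{2k})\ge Q\,(1-c^2)(1+\eta c^2).
$$

Consequently

$$
\Lambda:=\frac{\mathbb E\operatorname{Var}(\tanh X_j\mid Y_j)}D\ge\frac Qq(1+\eta c^2)\ge\Lambda_0 .\tag{12}
$$

**Lemma 9.** *For each fixed real $k\ge1$,*

$$
\limsup_{m\to\infty}\ \sup_{(u,v)\in\mathcal U}\mathbb E(\Lambda D/D')^k\le1 .
$$

*Proof.* Given $Y=(Y_j)$, write $X_j=M_j+\varsigma Z_j$, where $M_j$ is the conditional mean, $\varsigma=s\sqrt D\le s$, and the $Z_j$ are independent standard normals. Let $\Pi$ be the orthogonal projection onto $(v')^\perp$. Put $S=|\Pi u'|/\sqrt{mD}$, so that $S^2=D'/D$.

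*Concentration.* The variables $\omega_j=\operatorname{Var}(u_j'\mid Y)/D$ are i.i.d. with mean $\Lambda$. They lie in $[0,s^2]$ because tanh is $1$-Lipschitz. Since $\sum_j(1-\Pi_{jj})=1$,

$$
\mathbb E[S^2\mid Y]\ge\frac1m\sum_j\Pi_{jj}\omega_j\ge\frac1m\sum_j\omega_j-\frac{s^2}m .
$$

As a function of $(Z_j)$, the variable $S$ is $(s/\sqrt m)$-Lipschitz. The Gaussian Poincaré inequality gives $\operatorname{Var}(S\mid Y)\le s^2/m$. Apply Chebyshev's inequality to $\frac1m\sum_j\omega_j$, and then conditionally to $S$. Since $\Lambda\ge\Lambda_0$, we get for each $\delta\in(0,1)$

$$
\sup_{\mathcal U}\Pr[S^2<(1-\delta)\Lambda]\longrightarrow0\qquad(m\to\infty).\tag{13}
$$

*Small values.* The conditional density of $u_j'$ at $\tanh x$ is at most

$$
\varsigma^{-1}\cosh^2(x)\exp\!\big(-(x-M_j)^2/(2\varsigma^2)\big)\le\varsigma^{-1}\exp(2|M_j|+2s^2).
$$

The event $S\le r$ places $u'$ in the cylinder of radius $r\sqrt{mD}$ around $\mathbb Rv'$. Choose $j_0$ maximizing $|v_j'|$, so that $|v'_{j_0}|\ge|v'|/\sqrt m$. A section of the cylinder at fixed $u_{j_0}'$ then has volume at most $\sqrt m$ times that of an $(m-1)$-dimensional ball of radius $r\sqrt{mD}$. This is at most $(Cr\sqrt D)^{m-1}$, with $C$ absolute. Thus

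$$
\Pr[S\le r\mid Y]\le(Cr/s)^{m-1}\prod_{j=1}^m\exp(2|M_j|+2s^2).
$$

The $M_j$ are independent centered Gaussians of variance at most $s^2$. Averaging over them gives $\Pr[S\le r]\le(C_sr)^{m-1}$, where $C_s$ depends only on $s$.

For $m\ge4k+2$ it follows that $\Pr[S\le r]\le(C_sr)^{4k+1}$. Hence $\mathbb ES^{-4k}$ is bounded uniformly in such $m$ and in the state. Using $\Lambda\le s^2$ and Cauchy–Schwarz,

$$
\mathbb E(\Lambda/S^2)^k\le(1-\delta)^{-k}+C\Pr[S^2<(1-\delta)\Lambda]^{1/2}.
$$

Apply (13) and let $\delta\to0$. ∎

### F.2 Ergodicity

We use Harris's theorem in the following form (Hairer and Mattingly, 2011). Suppose a finite function $\bar U\ge0$ satisfies $\mathbb E\bar U'\le\theta\bar U+C$ from every state, with $\theta<1$. Suppose also that, on each sublevel set of $\bar U$, the transition laws dominate a common nonzero measure. Then there is a unique invariant probability measure $\nu$, and the law of the chain converges to $\nu$ in total variation from every starting point.

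Since $s^2>s>1$, there is $q_0\in(0,1)$ with $Q/q\ge s$ on $(0,q_0]$. Let $\eta_0=\min_{[q_0,1]}\eta>0$. Fix $a\in(0,1)$ so small that $\Lambda_0^{-a}<1+\eta_0/2$, and define

$$
U(u,v)=\frac{q^{1-a}}D=\frac{q^{-a}}{1-c^2}.
$$

Hölder's inequality, Lemma 9 with $k=1/a$, and (12) give

$$
\mathbb EU'\le(\mathbb Eq')^{1-a}\big(\mathbb E(D')^{-1/a}\big)^a\le(1+o(1))\,\frac{(q/Q)^a}{1+\eta c^2}\,U,
$$

where $o(1)\to0$ as $m\to\infty$, uniformly on $\mathcal U$. There are three cases.

- If $q\le q_0$, the fraction is at most $s^{-a}<1$.
- If $q>q_0$ and $c^2\ge\frac12$, it is at most $\Lambda_0^{-a}/(1+\eta_0/2)<1$.
- Otherwise it is at most $\Lambda_0^{-a}$, and $U\le2q_0^{-a}$.

Hence there is $m_0(s)\ge3$ such that, for $m\ge m_0(s)$, the drift condition holds for $U$. By symmetry it also holds for $\bar U(u,v)=U(u,v)+U(v,u)$. Fix such an $m$.

On a sublevel set of $\bar U$, the quantities $|u|$, $|v|$ and $1-c^2$ are bounded away from zero. The eigenvalues of the covariance of $(X_j,Y_j)$ therefore lie in a compact subset of $(0,\infty)$. So the density of $(u',v')$ has a common positive lower bound on $[-\frac12,\frac12]^{2m}$, and Harris's theorem applies.

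### F.3 The feature moments

**Lemma 10.** *Let $u^1,\dots,u^k$ be nonzero vectors with $u^i\ne\pm u^j$ for $i\ne j$. If $w_1,\dots,w_k$ are independent nondegenerate Gaussian vectors, then $\det[\tanh(w_j^\top u^i)]_{i,j}\ne0$ almost surely.*

*Proof.* Choose $w$ so that the numbers $|w^\top u^i|$ are distinct and nonzero. Among any subfamily of the meromorphic functions $\zeta\mapsto\tanh(\zeta w^\top u^i)$, the one with the largest $|w^\top u^i|$ has a pole closer to $0$ than any pole of the others. The functions are therefore linearly independent. The determinant is thus a nonzero real-analytic function of $(w_1,\dots,w_k)$, and its zero set has measure zero. ∎

Write $A_\ell$ and $G_\ell$ for the matrices $A$ and $G$ at depth $\ell$. Let $z,z'$ be independent draws from $p$. Lemma 10 shows that $(h_1(z),h_1(z'))\in\mathcal U$ almost surely. So for almost every $(z,z')$, the law of $(h_\ell(z),h_\ell(z'))$ over the weights converges to $\nu$.

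**The matrix $A_\ell$ tends to zero.** Since $h_\ell$ is bounded and $\mathbb E_p\chi=0$, dominated convergence gives

$$
\mathbb E\|A_\ell\|_F^2=\mathbb E_{z,z'}\Big[\chi(z)^\top\chi(z')\;\mathbb E_W\big[h_\ell(z)^\top h_\ell(z')\big]\Big]\longrightarrow|\mathbb E_p\chi|^2\int u^\top v\,d\nu=0 .\tag{14}
$$

**The matrix $G_\ell$ stays nondegenerate.** The map $h_\ell$ is odd, so $G_\ell=\mathbb E_p[h_\ell h_\ell^\top]$. Let $z^1,\dots,z^m$ be independent draws from $p$. Expanding the determinant gives

$$
\det G_\ell=\frac1{m!}\mathbb E_z\Delta_\ell^2,\qquad\Delta_\ell=\det[h_\ell(z^1),\dots,h_\ell(z^m)].
$$

Fix $\delta>0$ and put $u^i=h_{\ell-1}(z^i)$. Each pair $(u^i,u^j)$ converges in total variation to $\nu$, which is carried by $\mathcal U$. By a union bound, there is $r>0$ such that, for all large $\ell$, the tuple lies with probability at least $1-\delta$ in the compact set

$$
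\mathcal C=\big\{(u^i)\in([-1,1]^m)^m:\ |u^i|\ge r,\ |u^i\pm u^j|\ge r\text{ for }i\ne j\big\}.
$$

For a fixed tuple in $\mathcal C$, let $\Delta$ be the determinant after one more random layer. The expectation $\mathbb E_W(1-|\Delta|/(2\epsilon))_+$ is continuous in the tuple. By Lemma 10 it decreases to zero as $\epsilon\downarrow0$, and Dini's theorem makes this convergence uniform on $\mathcal C$. Hence there is $\epsilon>0$ with $\Pr[|\Delta_\ell|\le\epsilon]\le2\delta$ for all large $\ell$.

By Markov's inequality, with probability at least $1-4\delta$ over the weights, $\Pr_z[|\Delta_\ell|>\epsilon]\ge\frac12$. On this event $\det G_\ell\ge\epsilon^2/(2\,m!)$. Since $\operatorname{tr}G_\ell\le m$, it follows that

$$
\lambda_{\min}(G_\ell)\ge\frac{\epsilon^2}{2\,m!\,m^{m-1}} .
$$

Now $\rho\le\|A_\ell\|_F^2/\lambda_{\min}(G_\ell)$, and $\delta$ was arbitrary. Together with (14), this proves the limit in Theorem 6. Taking $\varepsilon=1/d$ there and applying Proposition 2 gives the statement about all data sets.

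### F.4 One hidden layer

Almost surely, the first feature has the form $f=\tanh(aZ)$, where $a>0$ and $Z=w^\top z$ for a unit vector $w$. As functions of $|Z|$, the ratio $f/Z$ decreases and $|f|$ increases. Apply Chebyshev's association inequality, first under the Gaussian law weighted by $|Z|$ and then under the Gaussian law itself:

$$
\mathbb Ef^2\;\mathbb E|Z|\le\mathbb E|f|\;\mathbb E[Zf],\qquad\mathbb E|f|\;\mathbb E|Z|\le\mathbb E[Zf].
$$

Therefore

$$
|\mathbb E[f\chi]|^2\ge(\mathbb E[Zf])^2\ge(\mathbb E|Z|)^2\,\mathbb Ef^2>\tfrac58\,\mathbb Ef^2 .
$$

If $\lambda\ge1.6\,\bar\gamma$, Lemma 7 with $g_\varepsilon=\varepsilon f\mathbf e$ shows that $P_{\psi_1}$ is not a local minimum. ∎
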